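# One Sinusoid Persistently Excites Almost Every Polynomial System

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear system must be driven with more frequencies as the number of unknown parameters grows. This paper shows that a typical polynomial system needs only one. For almost every polynomial plant $\dot x=f(x)+bu$ of any order $n$ and any degree $d\ge2$, the response to a sinusoid satisfies no polynomial relation. The same is true of almost every polynomial gradient system of degree $d\ge3$. The exceptional set of plants does not depend on the amplitude, frequency, phase, bias or initial state. Hence every finite, linearly independent family of polynomial, logistic or Gaussian features is persistently exciting along every bounded response, and the standard learning rule recovers the vector field exponentially fast. If $n\ge2$, $d\ge3$ and $(n,d)\ne(2,3)$, these conclusions hold for every nonconstant sum of sinusoids.

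## Key Words

System identification, Persistent excitation, Gradient systems, Invariant algebraic sets

# Chapter 1. Introduction

A model learned from one input is useful only if it predicts the response to other inputs. Adaptive identifiers achieve this when their regressor is *persistently exciting*. That is a property of the trajectory of an unknown system, while the experimenter chooses only the input. For linear systems the gap was closed by Boyd and Sastry (1986): the input needs as many spectral lines as there are parameters.

Howse, Abdallah and Heileman (1995) met the nonlinear problem in a learning rule for polynomial models built from gradient and Hamiltonian parts. Their condition for parameter convergence involves the internal signals of the plant. In a simulation with ten parameters, they found that a single sinusoid appeared to suffice, and they attributed this to harmonics generated by the plant. Harmonics alone prove nothing, because a periodic signal with infinitely many harmonics can lie on an algebraic curve.

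Several results on nonlinear excitation have appeared since. Lin and Kanellakopoulos (1999) showed that nonlinearities can reduce the richness required in adaptive tracking, where feedback imposes the limiting trajectory. Padoan, Scarciotti and Astolfi (2017) and Semenov and Fradkov (2026) treat autonomous systems, and Musavi, Guo, Dullerud and Li (2024) use random inputs. Sontag (2002) bounds the number of generic experiments needed for identification. Boullé, Halikias, Otto and Townsend (2026) show that if one input in a Banach space identifies a linearly parameterized analytic model, then almost all do. None of these results decides whether a prescribed sinusoid, applied in open loop, is persistently exciting.

The corresponding algebraic problem is understood for generic autonomous fields. Jouanolou (1979), Lins Neto and Soares (1996), Loray and Rebelo (2003), and Coutinho and Pereira (2006) excluded invariant algebraic sets for generic foliations. Jaoui (2023) proved strong independence properties for generic polynomial vector fields, and DeVilbiss and Freitag (2023) did so for equations with differentially transcendental coefficients. A plant coupled to a harmonic oscillator is generic in neither sense. Moreover, the amplitude and frequency might be tuned to the plant.

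This paper proves that, for almost every polynomial plant, no such tuning exists. Every sinusoid is persistently exciting, however many parameters the model has.

Chapter 2 defines the plants and inputs. Chapter 3 states the main theorem, and Chapter 4 applies it to learning. Chapter 5 gives examples which limit its scope. Proofs of the theorems are collected in the Appendix.

# Chapter 2. Describing the Plant

The *plant* is

$$\dot x=f(x)+b\,u(t),\qquad x\in\mathbb R^n,\quad b\ne0, \tag{2.1}$$

where $u$ is scalar and $f=f_d+\dots+f_0$, with $f_j$ a homogeneous polynomial field of degree $j$. Two classes are considered.

- In the *general class*, $d\ge2$, and the coordinates of $f$ are its coefficients.
- In the *gradient class*, $d\ge3$ and $f=-\nabla V$, and the coordinates of $f$ are the coefficients of the nonconstant terms of $V$.

A plant is *generic* in its class if the coordinates of $f_d,f_{d-1},f_{d-2}$ are algebraically independent over $\mathbb Q(b)$. The remaining terms are arbitrary. For each $b$ the nongeneric plants lie in countably many hypersurfaces, so they have Lebesgue measure zero.

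A *multisine* is a nonconstant real function equal to a constant plus finitely many sinusoids. Let $\omega_1,\dots,\omega_r$ be a basis of the additive group generated by its frequencies, and put $z_j=\exp(i\omega_jt)$. Then $u=U(z)$, where $U$ is a Laurent polynomial whose set of exponents is symmetric about zero. When $r=1$, let $q$ be the largest exponent. The multisine is *admissible* if at least one of the following holds:

1. $r=1$ and $\gcd(q,d)=1$;
2. $n\ge2$, $d\ge3$ and $(n,d)\ne(2,3)$.

Every nonconstant sinusoid $c+a\sin(\omega t+\varphi)$ is admissible, since $q=1$. The second condition places no restriction on the multisine.

Howse et al. (1995) fix a potential and learn the matrices which multiply its gradient. Such plants are generic when the matrices have enough freedom.

**Theorem 2.1.** *Let $V$ be a polynomial of degree $v\ge2$ whose top form has no nonzero complex critical point, and let $\kappa\ge(n-1)(v-2)+2$. For almost every symmetric $P(x)$ and skew-symmetric $Q(x)$ with polynomial entries of degree at most $\kappa$, the plant*

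$$\dot x=-P(x)\nabla V(x)+Q(x)\nabla V(x)+b\,u(t) \tag{2.2}$$

*is generic in the general class of degree $\kappa+v-1$.*

If the top form of $V$ is positive definite and $P(x)\ge cI$ with $c>0$, then $\dot V\le-c\|\nabla V\|^2+\|bu\|\,\|\nabla V\|$. In that case bounded inputs give bounded solutions.

# Chapter 3. Excluding Hidden Relations

Excitation fails when a combination of features vanishes along a limiting trajectory. To study such relations, give the ring $\mathcal R=\mathbb C[z_1^{\pm1},\dots,z_r^{\pm1},x_1,\dots,x_n]$ the time derivative

$$\partial=\sum_j i\omega_jz_j\frac{\partial}{\partial z_j}+\big(f(x)+bU(z)\big)\cdot\nabla_x .$$

**Theorem 3.1.** *Given a generic plant and an admissible multisine, no nonzero prime ideal of $\mathcal R$ is stable under $\partial$. In particular, no nonzero polynomial in $(x,u)$ vanishes along any solution of Equation (2.1) on any open time interval.*

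The second statement follows from the first because solutions are analytic. The relations along a solution therefore form a stable prime ideal.

The proof examines the complex poles of a hypothetical algebraic response. They are of two kinds. At a *free* pole the state escapes while the input stays finite. At a *forced* pole the input is infinite and the state follows the curve $f(x)+bu=0$. In both cases the first terms of the expansion come from a finite list determined by the plant, and they depend very little on the input. The residue theorem then gives a relation with integer coefficients among quantities belonging to the plant. A generic plant satisfies no such relation, so one exceptional set serves for all inputs.

The main residue identity is a form of the classical Reiss relation, described in Griffiths and Harris (1978). The expansions at free poles are those of Kovalevskaya–Painlevé analysis. Invariant sets of higher dimension are handled by the method of Coutinho and Pereira (2006).

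# Chapter 4. Exciting the Learning Rule

A *feature* is a real function of $(x,u)\in\mathbb R^{n+1}$ which is a quotient of two finite sums $\sum_jp_j\exp(q_j)$. Here $p_j,q_j$ are complex polynomials and the denominator has no real zero. Features form a vector space. It contains the polynomials and all networks with one hidden layer of logistic, hyperbolic tangent, Gaussian or sinusoidal units.

**Theorem 4.1.** *Given a generic plant and an admissible multisine, let $\Phi(x,u)$ be a matrix of features whose columns are linearly independent over $\mathbb R$. For all $T,B>0$ there is an $\alpha>0$ such that every solution with $\sup_{t\ge0}\|x(t)\|\le B$ satisfies*

$$\int_t^{t+T}\Phi(x(s),u(s))^\top\Phi(x(s),u(s))\,\mathrm ds\ \ge\ \alpha I\qquad\forall\ t\ge0. \tag{4.1}$$

Thus an arbitrarily short arc of a bounded response determines the plant among all models made of features.

Now take any $n$-row matrix of features $\Phi$, and suppose that the set

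$$\Theta=\{\theta:\Phi(x,u)\theta\equiv f(x)+bu\}$$

is nonempty. It may contain many points, since $P$ and $Q$ in Equation (2.2) are not determined by the vector field. In vector notation, the rule of Howse et al. (1995), which follows Narendra and Annaswamy (1989), is

$$\dot{\hat x}=R_s(\hat x-x)+\Phi(x,u)\hat\theta,\qquad \dot{\hat\theta}=-\Phi(x,u)^\top R_p(\hat x-x). \tag{4.2}$$

Assume that $R_p$ is symmetric positive definite and that $R_pR_s+R_s^\top R_p$ is negative definite.

**Theorem 4.2.** *Given a generic plant, an admissible multisine and a bounded solution $x$, every solution of Equation (4.2) satisfies $\hat x-x\to0$ and $\hat\theta\to\theta_\infty$ exponentially, where $\theta_\infty$ is the point of $\Theta$ nearest to $\hat\theta(0)$.*

The limiting model is therefore exact for all inputs and all states. This includes potential wells which the training trajectory never entered.

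For a fixed polynomial model, the conclusion holds on an open dense set of plants.

**Theorem 4.3.** *Fix the class, $n$, $d$, $b$ and a polynomial matrix $\Phi$ with independent columns. There is a nonzero polynomial $\Delta$ in the coordinates of $f_d,f_{d-1},f_{d-2}$ such that the conclusion of Theorem 4.1 holds for every nonconstant sinusoid whenever $\Delta\ne0$.*

# Chapter 5. Counterexamples

Some plants must be excluded. A stable linear plant driven by a sinusoid settles on an ellipse, possibly degenerate. Nonlinearity and controllability together are not enough either. The cascade $\dot x_1=-x_1+u$, $\dot x_2=-x_2+x_1+x_1^3$ has a controllable linearization, but its steady response to a sinusoid is a trigonometric polynomial and so lies on an algebraic curve.

Admissibility cannot be dropped when $n=1$. The input $u=(-\sin t-f(\cos t))/b$ has the response $x=\cos t$. Here $q=d$.

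Nor can it be dropped in the general class when $n=2$ and $d\in\{2,3\}$. Take $b=(1,0)^\top$, let $w(x)=0$ be an ellipse, and suppose that the second component of $f$ is

$$G=w\,\ell+c\,\partial w/\partial x_1,\qquad \deg\ell=d-2,\quad c\ne0. \tag{5.1}$$

The motion $\dot x=c(-\partial w/\partial x_2,\ \partial w/\partial x_1)$ on the ellipse is sinusoidal and satisfies the second equation of the plant. The first equation then defines $u$ as a trigonometric polynomial.

This construction includes generic plants. For $d=2$ and $\ell=1$, the map $w\mapsto G$ is invertible. For $d=3$, consider the differential of $(w,\ell,c)\mapsto G$ at $(x_1^2+x_2^2-1,\,x_2,\,0)$. Its image contains $x_1$, $x_1^2-1$, $x_1^3-x_1$ and all multiples of $x_2$ of degree at most three. It is therefore onto modulo constants, and remains so for small $c\neq 0$. In both cases Equation (5.1) covers an open set of triples $(f_d,f_{d-1},f_{d-2})$. For a generic triple, $f_d$ has no nonzero complex zero, so $u$ is nonconstant and $q=d$.

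# Chapter 6. Conclusion

For almost every polynomial plant, and for almost every gradient plant of degree at least three, every sinusoid is persistently exciting for models of every size. This establishes, as a generic law, the effect seen in simulation by Howse et al. (1995).

The theorems do not decide individual sparse plants, including the one in that simulation. They give no explicit value for $\alpha$. Quadratic plants with $n\ge3$ driven by inadmissible multisines are also left open.

# Appendix A. Proofs

## Proof of Theorem 2.1

Macaulay's theorem states that $n$ forms of degree $v-1$ in $n$ variables, with no common nonzero complex zero, generate an ideal containing every form of degree greater than $n(v-2)$.

*Proof.* The matrix $M=Q-P$ is an arbitrary polynomial matrix of degree at most $\kappa$. Put $d=\kappa+v-1$, so that $d-2>n(v-2)$. For $j=0,1,2$, the field $f_{d-j}$ equals $M_{\kappa-j}\nabla V_v$ plus terms involving higher homogeneous parts of $M$. By Macaulay's theorem the linear map $M\mapsto(f_d,f_{d-1},f_{d-2})$ is onto. The preimage of a null set is therefore null. ♦

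## Proof of Theorem 3.1

Four lemmas are used. Throughout, the plant is generic, $\mathcal F_j$ is the complex space of homogeneous fields of degree $j$ in its class, and $\mathbb E$ is the algebraic closure of $\mathbb Q(b,f_d)$. The coordinate vectors are $\varepsilon_1,\dots,\varepsilon_n$.

A nonzero $e\in\mathbb C^n$ is *free* if $f_d(e)=e$, and *forced* if $f_d(e)=-b$. Put $\lambda_e=1$ in the first case and $\lambda_e=0$ in the second, and let $A_e=Df_d(e)$. Proportional vectors of the same kind differ by a root of unity and define the same *direction*. Sums over $e$ contain one vector from each direction.

**Lemma A.1.** *The field $f_d$ has no nonzero zero. The matrix $A_e-\rho\lambda_eI$ is invertible for every free or forced $e$ and every rational $\rho\in[-1,1]$. There are $(d^n-1)/(d-1)$ free directions and $d^{n-1}$ forced directions.*

*Proof.* Fix $e\ne0$ and let $g$ range over $\mathcal F_d$. Then $A=Dg(e)$ ranges over all matrices, or all symmetric matrices, and $Ae=d\,g(e)$.

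The condition that $g(e)=\lambda e$ for some $\lambda$ defines a linear space of codimension $n-1$. On it $\det(A-\rho\lambda I)$ is not identically zero, as $A=I$ shows. The condition $g(e)\in\mathbb Cb$ also has codimension $n-1$. On this space $\det A$ is not identically zero, because some invertible symmetric matrix sends $e$ to $b$.

Each degeneracy thus has codimension $n$, while $[e]$ varies in dimension $n-1$. Hence it occurs only on a proper subvariety of $\mathcal F_d$ defined over $\mathbb Q(b)$, which cannot contain $f_d$. A zero of $f_d$ would give $Ae=0$ and is excluded by the case $\rho=0$. The counts follow from Bézout's theorem. ♦

**Conjugation.** Let $\mathcal Z\to\mathcal F_d$ be a morphism over $\mathbb Q(b)$, with $\mathcal Z$ irreducible of dimension $\dim\mathcal F_d$. Points above generic complex fields are generic points of $\mathcal Z$. Any one of them is therefore carried to any other by an automorphism of $\mathbb C$ fixing $\mathbb Q(b)$. For $n\geq 2$ this applies to the following data.

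- **(Z1)** A field with a free vector. These form an affine bundle over $\mathbb C^n\setminus\{0\}$.
- **(Z2)** A field with an ordered pair of distinct forced directions. These form an open part of a vector bundle over the pairs of distinct points of $\mathbb P^{n-1}$.
- **(Z3)** A field with a free vector $e$ and an ordering $\mu_1,\dots,\mu_{n-1}$ of the eigenvalues of $A_e$ on $\mathbb C^n/\mathbb Ce$.

To justify (Z3), note from (Z1) that $(e,A_e)$ is generic subject to $A_ee=de$, and to symmetry in the gradient class. So the $\mu_j$ are algebraically independent and $e^\top e\neq0$. For every ordering it follows that

$$(e,A_e)=\big(G\varepsilon_1,\ G\operatorname{diag}(d,\mu_1,\dots,\mu_{n-1})G^{-1}\big),$$

with $G\in GL_n(\mathbb C)$, or $G\in\mathbb C^*SO_n(\mathbb C)$ in the gradient class. These groups are irreducible, and the fields with given $(e,A_e)$ form an affine space of constant dimension. All orderings thus lie in one irreducible variety of the required dimension.

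For the general class the next lemma is known from the work on foliations cited in Chapter 1. The proof below adapts that work to cover gradient fields as well. It uses two results from Baum and Bott (1972).

- *Vanishing.* On a compact complex manifold of dimension $j$, a line bundle with a holomorphic partial connection along a nonsingular foliation by curves has $c_1^j=0$.
- *Residues.* Suppose a foliation of $\mathbb P^l$ has tangent bundle $\mathcal O(1-d)$ and nondegenerate singular points with eigenvalues $\nu_j$. Then the sum of $(\sum\nu_j)(\sum\nu_j^{-1})$ over these points is the Chern number $c_1c_{l-1}$ of $T\mathbb P^l-\mathcal O(1-d)$.

**Lemma A.2.** *The foliation of $\mathbb P^{n-1}$ defined by $f_d$ has no proper invariant subvariety of positive dimension.*

*Proof.* Put $l=n-1$. One may assume $l\ge2$. The singular points are the $N=(d^n-1)/(d-1)$ free directions. Suppose that $W$ is an irreducible, proper, invariant subvariety of positive dimension.

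First, $W$ contains a singular point. Otherwise take a minimal nonempty invariant subvariety of $W$. It has positive dimension, and it is smooth because its singular locus is invariant. The determinant of the normal bundle of the foliation is the ample bundle $\mathcal O(l+d)$, and it carries Bott's partial connection. This contradicts the vanishing theorem.

At a singular point the eigenvalues $\nu_j=\mu_j-1$ are linearly independent over $\mathbb Q$. The local field is therefore formally linearizable, and distinct monomials have distinct eigenvalues. Invariant formal ideals are then generated by monomials. So the formal germ of an invariant variety is a union of coordinate subspaces.

Let $W_{e,j}$ be the Zariski closure of the $j$th formal axis at $e$. It is irreducible and invariant. By (Z3) all these varieties have the same dimension. This dimension is less than $l$, since $W$ contains an axis.

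The $j$th axis does not lie in the singular locus of its closure, so it lies in exactly one formal branch of $W_{e,j}$. By (Z3) the set of axes spanning that branch is preserved by all permutations fixing $j$. It is not the whole set, so it is $\{j\}$. Thus $\Gamma=\bigcup W_{e,j}$ is a curve, with exactly $l$ smooth branches at each singular point of the foliation. Let $D$ be its degree.

Choose a hyperplane $\ell=0$ transverse to $\Gamma$ and missing the singular points. In the chart $\ell=1$ the foliation is given by $Z=f_d-\ell(f_d)x$. Let $\psi$ be the differential on the normalization of $\Gamma$ with $\psi(Z)=1$. It has $lN$ simple poles.

The top part of $Z$ is a form of degree $d$ times the radial field. By transversality this form is nonzero at the $D$ points of $\Gamma$ at infinity. At each of them $\psi$ vanishes to order $d-1$, and $(\operatorname{div}Z)\psi$ has residue $-(l+d)$. The differential $\psi$ has no other zeros or poles. Since $\Gamma$ has at most $D$ components, counting its divisor gives

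$$(d-1)D-lN\ge-2D. \tag{A.1}$$

The residue theorem for $(\operatorname{div}Z)\psi$ and the Baum–Bott formula give $(l+d)D=c_1c_{l-1}$. The Chern classes satisfy $c_j=\binom{l+1}{j}+(d-1)c_{j-1}$, with $c_1=l+d$ and $c_l=N$. Hence $D=(N-l-1)/(d-1)$, and Equation (A.1) becomes

$$lN\le\frac{d+1}{d-1}(N-l-1).$$

This is false if $d\ge3$ or $l\ge3$. For $d=l=2$ it reads $14\le12$. ♦

Next define

$$a_e=-A_e^{-1}f_{d-1}(e),$$

$$k_e=-(A_e+\lambda_eI)^{-1}\Big(f_{d-2}(e)+Df_{d-1}(e)a_e+\tfrac12D^2f_d(e)(a_e,a_e)\Big),\qquad R_e=e\wedge k_e. \tag{A.2}$$

Both $a_e$ and $R_e$ depend only on the direction. For free $e$, the expression $X(s)=es+a_e+k_es^{-1}$ satisfies $s^dX'=f(X)+O(s^{d-3})$. For forced $e$, it is the beginning of the unique Laurent series $X_e(s)=es+\cdots$ in $1/s$ with $f(X_e)+bs^d=0$.

**Lemma A.3.** *Let $n\ge2$. Let $n_e\ge0$ be integers, not all zero, indexed by the directions. Let $m_e$ be integers, not all zero but with sum zero, indexed by the forced directions.*

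1. *Suppose either that $n_e>0$ for some free $e$, or that $d\ge3$ and the $n_e$ are supported on at most two forced directions. Then $\sum n_eR_e\ne0$. If $n\ge3$, this sum lies in no one-dimensional subspace defined over $\mathbb E$.*
2. *$\sum m_ea_e\ne0$.*
3. *If $d=2$, then $\Lambda=\sum_{\rm free}n_ee+\sum_{\rm forced}n_eA_e^{-1}e$ is nonzero, and $\sum m_ea_e\notin\mathbb C\Lambda$.*

*Proof of part 1.* The sum is an affine function of $f_{d-2}$, whose coordinates are algebraically independent over $\mathbb E(f_{d-1})$. It therefore suffices to show that

$$\mathcal L(h)=\sum n_e\,e\wedge(A_e+\lambda_eI)^{-1}h(e),\qquad h\in\mathcal F_{d-2},$$

has rank at least $n-1$.

Suppose first that the support lies in two forced directions $e,e'$, with $n_e>0$. Take for $h$ the gradients of forms of degree $d-1\ge2$ on $\mathbb C^n/\mathbb Ce'$. Then $h(e')=0$, and $h(e)$ is any vector orthogonal to $e'$. By (Z2), $e^\top e'\ne0$. Hence $e\wedge h(e)$ fills $n-1$ dimensions.

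Suppose next that some free direction has $n_e>0$. The rank is unchanged by conjugation and by linear changes of coordinates. It is also unchanged by rescaling $b$, since the forced terms are homogeneous of degree zero in $e$. Consider the field $g^\delta$ with components

$$g^\delta_1=x_1^d,\qquad g^\delta_j=x_j^d+(\delta-1)x_1^{d-1}x_j\quad(j\ge2),$$

and the test fields $h_j=x_1^{d-2}\varepsilon_j$ for $j\ge2$. Fix a real input vector $b^*$ such that $-b^*$ is a regular value of $g^0$. The forced terms of $\mathcal L$ then stay bounded as $\delta\to0$.

Each free direction of $g^\delta$ has a representative with $e_1\in\{0,1\}$. The matrix $A_e$ is triangular, and $\varepsilon_j$ is an eigenvector for $j\ge2$. Its eigenvalue is $\delta-1$ if $e_1=1$ and $e_j=0$. All other diagonal entries are $0$, $d$ or $2d-1-(d-1)\delta$. So the free vectors are simple solutions for small $\delta$, and

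$$\lim_{\delta\to0}\delta\,\mathcal L(h_j)=\sum_{e\text{ free},\ e_1=1,\ e_j=0}n_e\,e\wedge\varepsilon_j .$$

Contraction with the first coordinate gives $(\sum n_e)\varepsilon_j$, with the same range of summation. The direction $\varepsilon_1$ belongs to this range for every $j$. If its weight is positive, the $\mathcal L(h_j)$ are therefore independent for small $\delta>0$. One value of $\delta$ serves for all of the finitely many such arrangements of the given weights.

It remains to approximate this example within the class. For the metric $x_1^2+\eta\sum_{j\ge2}x_j^2$, the potentials

$$\frac{x_1^{d+1}}{d+1}+\eta\sum_{j\ge2}\Big(\frac{x_j^{d+1}}{d+1}+\frac{\delta-1}{2}x_1^{d-1}x_j^2\Big)\qquad\text{and}\qquad\eta\,x_1^{d-2}x_j$$

have gradients $g^\delta+O(\eta)$ and $h_j+O(\eta)$. Take $\eta>0$ small. Choose real coordinates in which the Euclidean metric has this form and $b$ is a multiple of $b^*$. Then choose a generic member of $\mathcal F_d$ close to the first gradient. The directions move continuously, and linear independence persists. By (Z1), the original data can be conjugated to this field so that a direction of positive weight goes to the one near $\varepsilon_1$. This proves part 1.

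*Proof of parts 2 and 3.* Put $\mathcal B(h)=\sum m_eA_e^{-1}h(e)$ for $h\in\mathcal F_{d-1}$. Then $\sum m_ea_e=-\mathcal B(f_{d-1})$, and both $\mathcal B$ and $\Lambda$ are defined over $\mathbb E$. It suffices to show that $\mathcal B\ne0$, and that for $d=2$ one has $\operatorname{rank}\mathcal B\ge2$ and $\Lambda\ne0$.

Use orthonormal coordinates in which $b$ is parallel to $(1,\dots,1)$. The gradient field $g=(x_1^d,\dots,x_n^d)$ has forced directions $[\zeta_1:\dots:\zeta_n]$ with $\zeta_j^d=1$. Put $\hat m=\sum m_e\zeta_2/\zeta_1$. At $g$, the second component of $\mathcal B(\nabla(x_1^{d-1}x_2))$ is $\hat m/d$. When $d=2$, one also has

$$\mathcal B(x_1\varepsilon_2)=\tfrac12\hat m\,\varepsilon_2,\qquad \mathcal B(x_2\varepsilon_1)=\tfrac12\hat m\,\varepsilon_1 .$$

Conjugate $f_d$ to a generic field close to $g$. By (Z2), the automorphisms fixing this field act doubly transitively on its forced directions. Their representation on the vectors of sum zero is therefore irreducible. Since $\zeta_2/\zeta_1$ is not constant, some conjugate of $(m_e)$ has $\hat m\ne0$. The rank bounds follow by continuity, there being only finitely many arrangements of the $m_e$.

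Finally, for $d=2$ the free vectors of $g$ are the nonzero vectors in $\{0,1\}^n$, and they are simple. At forced vectors, $A_e^{-1}e=\frac12(1,\dots,1)$. Near $g$, the sum of the coordinates of $\Lambda$ thus has positive real part. ♦

For the last lemma, let $\mathbb K\supset\mathbb C$ be algebraically closed, with a derivation $\partial_0$ vanishing on $\mathbb C$. On $\mathbb K((\pi))$ consider a derivation

$$\partial=\partial_0+(\partial\pi)\,\mathrm d/\mathrm d\pi, \tag{A.3}$$

where $\partial_0$ acts on coefficients. The symbols $O$ and $o$ refer to order in $\pi$.

**Lemma A.4.** *Suppose that $\partial x=f(x)+bu$ over $\mathbb K((\pi))$, and that $x$ has a pole of order $m>0$.*

1. *If $u$ has no pole, there are a free $e$ and a series $\sigma$ with a pole of order $m$ such that*
$$\partial\sigma=\sigma^d(1+o(1)),\qquad x=e\sigma+a_e+k_e\sigma^{-1}+o(\sigma^{-1}).$$
*When $d=2$, $k_e$ is computed with $f_0+bu_0$ in place of $f_0$, where $u_0$ is the constant term of $u$.*
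2. *If $\partial\pi=O(\pi)$, there are a forced $e$ and a series $\sigma$ with a pole of order $m$ such that*
$$\sigma^d=u,\qquad x=X_e(\sigma)+\gamma\,\sigma^{2-d}A_e^{-1}e+o(\sigma^{2-d}),$$
*where $\gamma$ is the constant term of $\partial\sigma/\sigma$.*

*Proof.* Let $w$ be the leading coefficient of $x$. By Lemma A.1 and the Nullstellensatz, $f_d(w)\ne0$, and there are no new free or forced vectors over $\mathbb K$.

In part 1, $\partial_0x$ and $u$ are negligible compared with $f(x)$. Equation (A.3) then shows that $f_d(w)$ is parallel to $w$. So $w$ is a multiple of a free vector $e$.

Let $X(s)=es+a_e+k_es^{-1}$, and choose a complex linear form $\ell$ with $\ell(e)=1$. The equation $\ell(X(\sigma))=\ell(x)$ has a solution $\sigma=\ell(x)+O(1)$. Put $y=x-X(\sigma)$, so that $\ell(y)=0$ and $y=o(\sigma)$. One has $\partial(X(\sigma))=X'(\sigma)\partial\sigma+O(\sigma^{-1})$. Applying $\ell$ to the differential equation gives $\partial\sigma=\sigma^d(1+o(1))$.

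Suppose that $y$ is not $o(\sigma^{-1})$. Its leading term is then $y_0\pi^{-\rho m}$, with $\rho$ rational and $-1\le\rho<1$. By Equation (A.3),

$$\partial y=(\partial\sigma)\,\mathrm dy/\mathrm d\sigma+O(y)=\rho\,\sigma^{d-1}y+o(\sigma^{d-1}y).$$

Subtracting the equation satisfied by $X$ gives

$$\sigma^{d-1}(A_e-\rho I)y=(\partial\sigma-\sigma^d)X'(\sigma)+o(\sigma^{d-1}y).$$

Since $X'(\sigma)=e+o(1)$, it follows that $(A_e-\rho I)y_0\in\mathbb Ke$. This matrix is invertible and has $e$ as an eigenvector, so $y_0\in\mathbb Ke$. That contradicts $\ell(y_0)=0$.

In part 2, $\partial x=O(x)$, so the leading terms of $f(x)$ and $bu$ cancel. Hence $x=e\sigma+o(\sigma)$ for some forced $e$ and some root $\sigma$ of $\sigma^d=u$. With $y=x-X_e(\sigma)$,

$$\sigma^{d-1}(A_e+o(1))y=f(x)+bu=\partial x=\gamma\sigma e+o(\sigma).$$

Solving for $y$ completes the proof. ♦

*Proof of the theorem.* Suppose that $\mathfrak p$ is a nonzero stable prime ideal. Monomials in $z$ are units and have distinct eigenvalues under $\partial$. Therefore $\mathfrak p\cap\mathbb C[z^{\pm1}]=0$. The fraction field $L$ of $\mathcal R/\mathfrak p$ thus contains $K=\mathbb C(z)$, and its transcendence degree $\tau$ over $K$ is less than $n$. Extend $\partial$ to an algebraic closure of $L$.

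**Case 1) $\tau\ge2$.** Let $J\subset K[x]$ be the ideal of top forms of the elements of $\mathfrak pK[x]$. Passing to the associated graded ring preserves dimension, so $J$ defines a cone of dimension $\tau$. If $h$ has top form $\bar h$, then $f_d\cdot\nabla\bar h$ is zero or is the top form of $\partial h$, because $d\ge2$. So $J$ is stable under $f_d\cdot\nabla$. Specializing $z$ to a general complex point gives an invariant cone of dimension $\tau$ in $\mathbb C^n$. This contradicts Lemma A.2.

The other cases use function fields of one variable over an algebraically closed differential field $\mathbb K$. At every place, $\partial$ has the form (A.3), since derivations extend uniquely to algebraic extensions. Differentials are taken over $\mathbb K$. If $\sigma$ has a pole of order $m$, then $\operatorname{Res}(\mathrm d\sigma/\sigma)=-m$, and direct expansion gives

$$x=e\sigma+a+k\sigma^{-1}+o(\sigma^{-1})\quad\Longrightarrow\quad\operatorname{Res}(x\wedge\mathrm dx)=2m\,e\wedge k. \tag{A.4}$$

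Let $n_e$ be the sum of the orders of the poles of $x$ with direction $e$.

**Case 2) $\tau=1$.** Here $n\ge2$. Take $\mathbb K=\overline K$ and the function field $\mathbb K(x)$. The vector $x$ has a pole, while $u\in\mathbb K$ has none. So all poles are free. By Lemma A.4, Equation (A.4) and the residue theorem,

$$\sum n_eR_e+uS=0,$$

where $S$ has complex entries and is zero unless $d=2$. Since $u\notin\mathbb C$, it follows that $\sum n_eR_e=0$. This contradicts part 1 of Lemma A.3.

**Case 3) $\tau=0$.** Change the basis of frequencies so that distinct monomials of $U$ have distinct degrees in $z_1$. The monomials of highest and lowest degree are then $\exp(\pm i\Omega t)$ for some $\Omega\ne0$. Put $\gamma=i\Omega/d$.

Let $\mathbb K=\overline{\mathbb C(z_2,\dots,z_r)}$. The field $\mathbb K(z_1,x)$ is finite over $\mathbb K(z_1)$. Call its places above $z_1=0$ and $z_1=\infty$ the *ends*.

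At an end, $\partial\pi=O(\pi)$ and $u$ has a pole, so $x$ has a pole too. Part 2 of Lemma A.4 applies, with constant $\gamma$ above $\infty$ and $-\gamma$ above $0$. At all other poles of $x$, part 1 applies. For forced $e$, let $m_e$ be the total order of the poles with direction $e$ above $\infty$, minus the total above $0$. When $d\ge3$, the residue theorem for $x\wedge\mathrm dx$ gives

$$\sum n_eR_e=\begin{cases}0,&d\ge4,\\[2pt]-\gamma\sum m_e\,e\wedge A_e^{-1}e,&d=3.\end{cases} \tag{A.5}$$

*If there are no free poles, there are only two ends.* To see this, take a place above $z_1=\beta\in\mathbb K^*$ and write $z_1-\beta=\pi^N$. Then

$$\partial(\pi^N)=(i\omega_1\beta-\partial\beta)+i\omega_1\pi^N .$$

The constant term is nonzero. Otherwise the norm of $\beta$ would be a nonzero $w\in\mathbb C(z_2,\dots,z_r)$ with $\partial w=iM\omega_1w$ for some integer $M\ge1$. As a function of $t$, it would be a multiple of $z_1^M$, contrary to the algebraic independence of the $z_j$.

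By assumption $x$ is a power series in $\pi$. Suppose that $j$ is the least exponent occurring in $x$ which is not divisible by $N$. Then $\pi^{j-N}$ occurs in $\partial x$ but not in $f(x)+bu$, which is impossible. So $x$ is a series in $\pi^N$. Since $z_1$ and $x$ generate the field, $N=1$.

The covering is thus unramified away from $0$ and $\infty$. If its genus is $g$, the Riemann–Hurwitz formula says that the number of ends is $2-2g\le2$.

It follows that, for $d\ge3$, the weights $n_e$ always satisfy the hypothesis in part 1 of Lemma A.3. Equation (A.5) now gives a contradiction when $n\ge2$ and $d\ge4$, and also when $n\ge3$ and $d=3$. This proves the theorem under the second admissibility condition.

In the remaining cases $r=1$, $\gcd(q,d)=1$ and $\mathbb K=\mathbb C$. Put $\mathrm dt=\mathrm dz_1/(i\omega_1z_1)$, so that $\mathrm dt=\mathrm d\sigma/\partial\sigma$ at each pole. Let $p$ be a polynomial of degree at most $d-1$. Write $\bar p$ for its homogeneous part of degree $d-1$, and $[p]_e$ for the constant term of $p(X_e(s))$.

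At a free pole of order $m$, the form $p(x)\,\mathrm dt$ has residue $-m\bar p(e)$. At an end,

$$p(x)=p(X_e(\sigma))\pm\gamma\,D\bar p(e)A_e^{-1}e+o(1),\qquad\operatorname{Res}\mathrm dt=\mp m/\gamma .$$

For $0<j<d$, the form $\sigma^j\mathrm dt$ has no residue, because all exponents of $z_1$ in $\sigma^j$ lie in $\pm jq/d+\mathbb Z$, which does not contain zero. The residue theorem gives

$$\sum_{\rm free}n_e\bar p(e)+\sum_{\rm forced}n_eD\bar p(e)A_e^{-1}e+\frac1\gamma\sum_{\rm forced}m_e[p]_e=0. \tag{A.6}$$

Taking $p=1$ shows that $\sum m_e=0$. Three possibilities remain.

- If $n=1$, there is one forced direction, so $m_e=0$. Write $f_d=cx^d$ and take $p=x^{d-1}$. Equation (A.6) becomes $c^{-1}\big(n_{\rm free}+\frac{d-1}{d}n_{\rm forced}\big)=0$, which is impossible.
- If $n\ge2$ and $d=2$, take for $p$ the coordinates. Then $\Lambda+\gamma^{-1}\sum m_ea_e=0$. This contradicts part 3 of Lemma A.3, whether or not the $m_e$ all vanish.
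- If $(n,d)=(2,3)$, the same choice gives $\sum m_ea_e=0$. By part 2 of Lemma A.3, all $m_e$ vanish. Equation (A.5) then contradicts part 1. ♦

## Proof of Theorem 4.1

*Proof.* First it is shown that no nonzero feature vanishes on an interval along a solution bounded on $[0,\infty)$. Suppose that one does. By analyticity its numerator $\sum p_j\exp(q_j)$ vanishes for all $t\ge0$. Collect terms so that no two $q_j$ differ by a constant.

By Theorem 3.1, the fraction field of $\mathcal R$ embeds in the meromorphic functions of $t$. Take a shortest linear relation among the $\exp(q_j)$ over this field. It has at least two terms. Divide by one term and differentiate. The resulting relation is shorter, so all its coefficients vanish. This gives

$$\partial w+w\,\partial p=0,$$

where $w$ is a nonzero fraction and $p$ is a nonconstant difference of two $q_j$.

The ring $\mathcal R$ has unique factorization, and $\partial w/w\in\mathcal R$. Hence every prime factor $h$ of the numerator or denominator of $w$, in lowest terms, divides $\partial h$. Theorem 3.1 excludes such factors. So $w$ is a constant times a monomial in $z$, and $\partial p$ is constant. Since the solution is bounded, this constant is zero. Then $p$ is constant along the solution, contrary to Theorem 3.1.

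Now suppose that no $\alpha$ satisfies Equation (4.1). Then there are times $t_k\geq 0$, solutions $x_k$ bounded by $B$, and unit vectors $\theta_k$ with

$$\int_{t_k}^{t_k+T}\|\Phi(x_k,u)\theta_k\|^2\,\mathrm ds\to0 .$$

Pass to a subsequence along which $\theta_k$, $x_k(t_k)$ and $z(t_k)$ converge. The shifted inputs converge to a multisine with the same amplitudes and frequencies, which is again admissible. The shifted solutions converge, uniformly on compact intervals, to a bounded solution for that input. Along it $\Phi\theta$ vanishes on $[0,T]$ for some unit vector $\theta$. Some component of $\Phi\theta$ is a nonzero feature, so this is impossible. ♦

## Proof of Theorem 4.2

The proof rests on a standard result, also given in Chapter 2 of Narendra and Annaswamy (1989).

**Lemma A.5 (Morgan and Narendra (1977)).** *Let $R_s$ and $R_p$ be as in Chapter 4. Let $W(t)$ and $\dot W(t)$ be bounded, and suppose that for some $T,\alpha>0$ one has $\int_t^{t+T}W^\top W\,\mathrm ds\ge\alpha I$ for all $t\ge0$. Then the system*

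$$\dot\xi=R_s\xi+W\vartheta,\qquad\dot\vartheta=-W^\top R_p\xi$$

*is exponentially stable.*

*Proof of the theorem.* Let $\mathcal N=\{\theta:\Phi\theta\equiv0\}$, and let the columns of $E$ be an orthonormal basis of $\mathcal N^\perp$. Both $\hat\theta(0)-\theta_\infty$ and $\dot{\hat\theta}$ lie in $\mathcal N^\perp$. So $\hat\theta-\theta_\infty=E\vartheta$. With $\xi=\hat x-x$ and $W=\Phi(x,u)E$, Equation (4.2) becomes the system in Lemma A.5.

The columns of $\Phi E$ are independent, so Theorem 4.1 supplies the integral bound. Since $x,\dot x,u,\dot u$ are bounded and features are smooth, $W$ and $\dot W$ are bounded. ♦

## Proof of Theorem 4.3

*Proof.* Write $u=c+a\cos\omega t+a'\sin\omega t$, with $\omega(a^2+a'^2)\ne0$. The function $\Phi(x(t),u(t))\theta$ vanishes identically exactly when all its derivatives vanish at $t=0$. These derivatives are polynomials in $f,\theta,x(0),c,a,a',\omega$. By Hilbert's basis theorem, finitely many of them suffice.

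Consider the triples $(f_d,f_{d-1},f_{d-2})$ for which this happens with some unit vector $\theta$ and some choice of the remaining data. By the Tarski–Seidenberg theorem they form a semialgebraic set. By Theorem 3.1 this set has measure zero, so it lies in a hypersurface $\Delta=0$. Off that hypersurface, the compactness argument in the proof of Theorem 4.1 applies without change. ♦
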